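# The largest k-balanced subgraph guaranteed by the average degree of a signed graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signed graph is $k$-balanced if its vertices can be split into at most $k$ clusters with no negative edge inside a cluster and no positive edge between two clusters. Figueiredo, Frota and Labbé observed that the order of a maximum $k$-balanced induced subgraph is at least the stability number of the negative subgraph. We determine, up to absolute constants and for all $k$, how much more can be guaranteed in terms of the degree. Every signed graph without parallel edges, with $n$ vertices and average degree at most $d\ge 3$, has a $k$-balanced induced subgraph of order
$$\Omega\Big(\frac nd\,\min\Big\{k,\frac{\ln d}{\ln\ln d}\Big\}\Big),$$
and for all $d$ and $k$ there are signed graphs for which this order is attained. Thus the guarantee grows linearly with the number of clusters up to about $\ln d/\ln\ln d$, and further clusters improve it only by a constant factor. We also obtain the order of the worst-case integrality gap of the cycle relaxation when the number of clusters is unrestricted.

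*Keywords:* Signed graph; Balanced graph; Clusterable graph; Turán's theorem; Integrality gap.

## 1. Introduction

A *signed graph* $G$ is a graph $(V,E)$ whose edge set is divided into a set $E^+$ of positive edges and a set $E^-$ of negative edges. Throughout, $n=|V|$ and there are no loops or parallel edges. A set $I\subseteq V$ is *$k$-balanced* if it can be partitioned into at most $k$ *clusters* so that every positive edge induced by $I$ lies inside a cluster and every negative one joins two different clusters. It is *clusterable*, or $\infty$-balanced, if this holds for some $k$. Let $v(G,k)$ be the largest size of a $k$-balanced set. We study the following quantity.

**Definition 1.1** (Guaranteed fraction)**.** For an integer $d\ge3$ and $k\in\{1,2,\dots\}\cup\{\infty\}$, let $f(d,k)$ be the infimum of $v(G,k)/n$ over all signed graphs $G$ of average degree at most $d$.

Balanced signed graphs model social groups divided into two hostile camps [5]. Davis [7] allowed any number of camps. He showed that a set is clusterable exactly when it induces no *bad cycle*, that is, no cycle with exactly one negative edge. Work on $v(G,k)$ has been mostly computational: see [13] for a heuristic for $k=2$, and Figueiredo, Frota and Labbé [9] for a branch-and-cut algorithm for general $k$. The lower bound given in [9, Proposition 2.1] is
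$$\alpha(G^-)=v(G,1)\le v(G,2)\le\dots\le v(G,n),$$
where $G^-=(V,E^-)$ and $\alpha$ is the stability number. By Turán's theorem, $f(d,1)=1/(d+1)$. Induced forests are 2-balanced, so a theorem of Alon, Kahn and Seymour [3] gives $f(d,2)\ge 2/(d+1)$. We know of no published bound that gains an unbounded factor from a larger $k$. In the other direction, a negative clique on $d+1$ vertices shows that
$$f(d,k)\le k/(d+1).\tag{1}$$

Two extreme cases suggest that $f(d,\infty)$ should have order $\ln d/d$. By Ramsey's theorem, a signed complete graph on $d+1$ vertices contains a clique of order $\Omega(\ln d)$ with all edges of one sign, and such a clique is clusterable. If instead a clique of fixed order is excluded, there is even a stable set of size $\Omega(n\ln d/d)$, by the recent proof of the Ajtai–Erdős–Komlós–Szemerédi conjecture [12] (see also [6]). Aharoni, Berger and Kfir [1] conjectured the same order for acyclic sets in oriented graphs. For signed graphs this prediction is false, and we find the correct order. Put
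$$h(d)=\frac{\ln d}{\ln\ln d}.$$

**Theorem 1.2.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge3$ and $1\le k\le\infty$,*
$$\frac{c_1}{d}\min\{k,h(d)\}\le f(d,k)\le\frac{c_2}{d}\min\{k,h(d)\}.$$

Section 2 gives the construction behind the upper bound. Section 3 proves that large clusterable sets always exist. Section 4 deduces Theorem 1.2 and applies it to a linear relaxation.

The lower bound combines several known ideas. Shearer [14] and Alon [2] obtained stable sets by examining a random configuration. An entropy potential guides a greedy construction in [12]. Exchanging a few vertices for a larger homogeneous set goes back to Erdős and Szemerédi [8]. The merging step of Lemma 3.6 is modelled on the spread-set arguments of [4, 10].

We close with some notation. We write $N^+(u)$ and $N^-(u)$ for the sets of positive and negative neighbours of $u$. For $S\subseteq V$, we put $N^+(S)=\bigcup_{u\in S}N^+(u)$, and $e^-(S)$ is the number of negative edges induced by $S$. For a function $w$ on $V$, we put $w(S)=\sum_{u\in S}w(u)$.

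## 2. Signed graphs with only small clusterable sets

We superimpose one random partition into negative cliques and about $2h(d)$ random partitions into positive cliques. The negative cliques force a large clusterable set to have many clusters. It is then unlikely that each positive clique meets only one cluster.

**Theorem 2.1.** *For every $\delta>0$, every sufficiently large $d$ and every $g\ge3$, there is a signed graph $G$ of maximum degree at most $d$, with no bad cycle of length at most $g$, such that $v(G,\infty)\le(4+\delta)\,h(d)\,n/d$.*

*Proof.* Fix a small $\varepsilon>0$, take $d$ large, and then take an integer $m$ large in terms of $d$ and $g$. Set
$$r=\lceil(2+\varepsilon)h(d)\rceil,\qquad J=\lfloor r/\ln r\rfloor,\qquad b=Jm,\qquad N=\Big\lfloor\frac{(1-\varepsilon)db}{r+J}\Big\rfloor .$$
Give each of $N$ vertices $u$ independent uniform labels $z_0(u)\in\{1,\dots,m\}$ and $z_1(u),\dots,z_r(u)\in\{1,\dots,b\}$. Distinct vertices $u,v$ are *$i$-linked* if $z_i(u)=z_i(v)$. Summed over $0\le i\le r$, the probabilities of being $i$-linked add up to $(r+J)/b$.

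Consider a set $S$ of $2b$ vertices and a colouring $c:S\to\{1,\dots,2J+1\}$ with all classes of size at most $2m$. Call $(S,c)$ *feasible* if, for every $i\ge1$, any two $i$-linked vertices of $S$ have the same colour. For a given $i$, this requires a map $\psi$ from labels to colours with $\psi(z_i(u))=c(u)$ for all $u\in S$. Fix $\psi$ and put $b_t=|\psi^{-1}(t)|$. By the inequality of arithmetic and geometric means, the probability that $\psi$ works is
$$\prod_{u\in S}\frac{b_{c(u)}}b\le\Big(\frac1{2b}\sum_{u\in S}\frac{b_{c(u)}}b\Big)^{2b}\le\Big(\frac mb\Big)^{2b}=J^{-2b}.$$
There are at most $(3J)^b$ maps $\psi$, and different indices $i$ are independent. Since $N/b\le d/J$, the expected number of feasible pairs is at most
$$\binom N{2b}(3J)^{2b}(3/J)^{rb}\le\big(25d^2(3/J)^r\big)^b<\frac14 .$$
The last step uses $(J/3)^r=d^{2+\varepsilon-o(1)}$.

A *mixed cycle* is a cyclic sequence of distinct vertices $u_1,\dots,u_t$, with $2\le t\le g$, together with indices $i_1,\dots,i_t$, not all equal, such that $u_j$ and $u_{j+1}$ are $i_j$-linked for all $j$. The pairs carrying any one index form a forest, so these $t$ events are independent. The expected number of mixed cycles is therefore at most $gd^g$. By Chebyshev's inequality, a given vertex is linked to more than $d$ others with probability at most $1/(\varepsilon^2d)$.

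Delete every vertex linked to more than $d$ others, and one vertex of each mixed cycle. The expected number of deletions is at most $\varepsilon N/2$. Hence some labelling has no feasible pair and leaves $n\ge(1-\varepsilon)N$ vertices.

Each remaining pair is linked for at most one index. Join it by a negative edge if it is $0$-linked, and by a positive edge if it is $i$-linked for some $i\ge1$. The resulting signed graph $G$ has maximum degree at most $d$ and no bad cycle of length at most $g$.

Suppose that $G$ has a clusterable set of size $2b$. The labels $z_0$ within a cluster are distinct, so each cluster has at most $m$ vertices. Group the clusters greedily, closing a group once it has at least $m$ vertices. This gives at most $2J+1$ groups of size at most $2m$, and hence a feasible pair, a contradiction. Thus
$$\frac{v(G,\infty)}n<\frac{2b}{(1-\varepsilon)N}=\big(4+O(\varepsilon)+o(1)\big)\frac{h(d)}d,$$
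which proves the theorem for small enough $\varepsilon$. □

## 3. Large clusterable sets

In this section $G$ has maximum degree at most $d$, and $d$ exceeds a sufficiently large absolute constant. We set
$$q=\lceil\ln d\rceil,\qquad D=\Big\lfloor\frac{\ln d}{20\ln q}\Big\rfloor,\qquad \lambda=\frac{q^{D/2}}d,\qquad \beta=q^{-200}.$$
Thus $q$ and $D$ are large, $D\le q$, $q^{20D}\le d$ and $\lambda\le1/q$.

**Theorem 3.1.** *There is a clusterable set $I$ with*
$$150D\,|I|-e^-(I)\ge\frac{nD^2}{4000\,d}.$$

We build $I$ one cluster at a time. A partition function measures how much room the current set leaves. While this room is large, a random configuration lets us find a further cluster that uses up little of it.

### 3.1. A potential function

Put $\varphi(u,v)=\beta$ if $uv\in E^+$, $\varphi(u,v)=1/q$ if $uv\in E^-$, and $\varphi(u,v)=1$ otherwise, including when $u=v$. For a clusterable set $I$, define
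$$\lambda_I(u)=\begin{cases}0&\text{if }u\in I\cup N^+(I),\\ \lambda\,q^{-|N^-(u)\cap I|}&\text{otherwise.}\end{cases}$$
A *configuration* is a finite, possibly empty, sequence $X=(x_1,\dots,x_t)$ of vertices. Its $|X|=t$ entries are called *particles*, and several particles may lie on the same vertex. Define
$$\pi_I(X)=\frac1{t!}\prod_i\lambda_I(x_i)\prod_{i<j}\varphi(x_i,x_j),\qquad Z_I=\sum_X\pi_I(X).$$
Then $1\le Z_I\le e^{\lambda n}$. **From now on, $I$ is a clusterable set that maximizes**
$$d^{\,6|I|}\;q^{-e^-(I)}\;Z_I .\tag{2}$$
Probabilities and expectations refer to a random configuration $X$ with distribution $\pi_I/Z_I$. Let $\mu=\mathbb E|X|$. We shall prove that $\mu<n/d$. Until the end of Section 3.3, we assume to the contrary that
$$\mu\ge n/d.\tag{3}$$

We write $X+u$ and $X-A$ for the result of adding or removing particles. For a vertex $u$ and a tuple $B=(v_1,\dots,v_\ell)\in V^\ell$, put
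$$w_X(u)=\lambda_I(u)\prod_{x\in X}\varphi(u,x),$$
$$w_X[B]=\prod_i w_X(v_i)\prod_{i<j}\varphi(v_i,v_j)=\prod_i w_{X+v_1+\dots+v_{i-1}}(v_i).$$
Let $F(X,B)\ge0$ be independent of the order of the particles of $X$. Then
$$\mathbb E\sum_{B\text{ in }X}F(X-B,B)=\mathbb E\sum_{B\in V^\ell}w_X[B]\,F(X,B),\tag{4}$$
where the left sum is over ordered $\ell$-tuples of distinct particles. Indeed, $B$ can be inserted into a configuration $Y$ of length $t$ in $(t+\ell)!/t!$ ways, and each result has weight $\pi_I(Y)w_Y[B]\,t!/(t+\ell)!$. This is a discrete form of the Georgii–Nguyen–Zessin identity [11]. In particular, $\mu=\mathbb E\,w_X(V)$.

Let $\deg_X(u)$ be the number of particles on neighbours of $u$, of either sign.

**Lemma 3.2** (Degree bounds)**.** *Let $0\le i\le2D$. For every configuration $X$,*
$$\sum_{u\in V:\ \deg_X(u)>D}w_X(u)\deg_X(u)^i\le q^{i-1}\mu .\tag{5}$$
*Moreover,*
$$\mathbb E\sum_{u\in X}\deg_X(u)^i\le2q^i\mu.\tag{6}$$

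*Proof.* Let $t=\deg_X(u)>D$. Then $w_X(u)\le\lambda q^{-t}$ and $t^i\le D^i(t/D)^{2D}\le q^ie^{2t}$. Hence
$$w_X(u)\,t^i\le\lambda q^i(e^2/q)^t\le\lambda q^{\,i-3D/4}\le q^{i-1}/d .$$
Summing over $u$ and using (3) gives (5). By (4), the left side of (6) equals $\mathbb E\sum_{u\in V}w_X(u)\deg_X(u)^i$. The vertices with $\deg_X(u)\le D$ contribute at most $q^i\mu$, and (5) bounds the rest. □

### 3.2. Regular vertices

Let $T(u)$ be the set of particles of $X$ that lie in $N^+(u)$. For $j\ge1$, put
$$\ell_j=\max\{2,\,2j-1\},\qquad\theta_j=q^{7j}\beta^{-j(j+1)/2}.$$
For a configuration $Y$, let $\zeta_j(Y,u)$ be the sum of $w_Y[B]$ over all tuples $B=(v_1,\dots,v_{\ell_j})$ with $v_1\in N^-(u)$ and all other entries in $N^-(u)\cup N^-(v_1)$.

A vertex $u$ with $w_X(u)>0$ is *regular* for $X$ if it satisfies the following conditions.

(a) No particle lies on $u$, $\deg_X(u)\le D$, and $|N^-(u)\cap I|\le D$.

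(b) $w_X(N^-(u))\le q^3$.

(c) $w_{X+u-x}(N^+(u))\le q^3/\beta$ for every $x\in T(u)$.

(d) $\zeta_{|A|}(X+u-A,u)\le\theta_{|A|}$ for every nonempty $A\subseteq T(u)$.

Let $R$ be the set of regular vertices, and put $W=w_X(R)$.

**Lemma 3.3.** $\mathbb E\,W\ge\mu/2$.

*Proof.* We bound the expected $w_X$-weight of the vertices that violate each condition.

*Condition (a).* Occupied vertices have expected weight at most $\lambda\mu$. The degree requirement is handled by (5) with $i=0$. Vertices with more than $D$ negative neighbours in $I$ have weight at most $n\lambda q^{-D}$. Each of the three contributions is at most $\mu/q$.

*Condition (b).* By (4) and (6),
$$\mathbb E\sum_{u\in V}w_X(u)\,w_X(N^-(u))=q\,\mathbb E\sum_{u\in V}\sum_{v\in N^-(u)}w_X[(u,v)]\le2q^2\mu .$$
The contribution is therefore at most $2\mu/q$.

*Condition (c).* Write $y_u=w_X(N^+(u))$. Apply (4) first to $u$ and then to $x$. The contribution is at most
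$$\mathbb E\sum_{u\in X}\sum_{x\in T(u)}\mathbf 1\big[w_{X-x}(N^+(u))>q^3/\beta\big]=\mathbb E\sum_{u\in X}y_u\,\mathbf 1[y_u>q^3/\beta]\le q^{-3}\,\mathbb E\sum_{u\in X}\beta y_u^2 .$$
Since $\varphi\ge\beta$, we have $\beta y_u^2\le\sum_{B\in N^+(u)^2}w_X[B]$. By (4) and (6), the contribution is at most $2\mu/q$.

*Condition (d).* We need only count vertices that satisfy (a) and (c) and violate (d) for a set of some size $j\le D$. Fix $j$ and order that set as $A=(a_1,\dots,a_j)$. Applying (4) to $u$ and then to $A$ bounds the contribution by
$$\mathbb E\sum_{u\in X}\mathbf 1[\zeta_j(X,u)>\theta_j]\sum_{A}w_X[A].\tag{7}$$
Here, because of (c), the inner sum is over those $A\in N^+(u)^j$ for which $w_{X+a_1+\dots+a_{j-1}}(N^+(u))\le q^3/\beta$.

Removing a particle multiplies each vertex weight by at most $1/\beta$. Hence every such $A$ satisfies
$$w_{X+a_1+\dots+a_{i-1}}(N^+(u))\le q^3\beta^{-(j-i+1)}\qquad(1\le i\le j).$$
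Summing successively over $a_j,\dots,a_1$ shows that the inner sum is at most $q^{3j}\beta^{-j(j+1)/2}=q^{-4j}\theta_j$. So (7) is at most $q^{-4j}\,\mathbb E\sum_{u\in X}\zeta_j(X,u)$.

Let $\ell=\ell_j\le2j$. By (4), the last expectation counts tuples of particles $(u,v_1,\dots,v_\ell)$ in which $v_1$ is a negative neighbour of $u$ and each other $v_i$ is a negative neighbour of $u$ or $v_1$. Summing over ordered pairs $(u,v)$ of adjacent particles, it is at most
$$\mathbb E\sum_{(u,v)}\big(\deg_X(u)+\deg_X(v)\big)^{\ell-1}\le2^\ell\,\mathbb E\sum_{u\in X}\deg_X(u)^\ell\le2(2q)^{2j}\mu .$$
All values of $j$ together thus contribute at most $2\mu\sum_{j\ge1}(4/q^2)^j\le\mu/q$.

The four contributions total at most $8\mu/q\le\mu/2$. □

Call $X$ *rich* if $W-|X|/4\ge n/(8d)$. The variable $W-|X|/4$ is at most $\lambda n$, and its expectation is at least $\mu/4\ge n/(4d)$. Therefore
$$\mathbb P(X\text{ is rich})\ge\frac1{8\lambda d}\ge\frac1d .\tag{8}$$

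### 3.3. Finding a new cluster

Fix a configuration $X$ and write $w=w_X$. For $Y\subseteq V$, put
$$Q(Y)=\sum_{u\in Y}w(u)\,w(N^-(u)\cap Y).$$
Let $\eta=q^{-5}$, and call $Y$ *sparse* if $Q(Y)\le\eta\,w(Y)^2$. The next two lemmas find sparse sets among the positive neighbours of particles. They rely on the absence of parallel edges: a negative pair is never charged the factor $\beta$.

**Lemma 3.4** (One common particle)**.** *For each particle $x$, the set $R\cap N^+(x)$ can be partitioned into sparse sets with weights in $[\eta/10,1]$ and a remainder of weight less than $1/10$.*

*Proof.* Let $u\in R\cap N^+(x)$ and $Y'\subseteq N^+(x)\cap N^-(u)$. Consider the tuples $B$ that are negative pairs in $Y'$. Condition (d) gives
$$\beta^{-2}q^{-3}Q(Y')\le\zeta_1(X+u-x,u)\le q^7/\beta,$$
so $Q(Y')\le q^{10}\beta\le\eta^3/100$.

While the unassigned part of $R\cap N^+(x)$ has weight at least $1/10$, choose a subset $Y$ of it with $1/10\le w(Y)\le1$. This is possible because each vertex has weight at most $\lambda$. If $Y$ is sparse, make it a part. Otherwise, for some $u\in Y$ the set $Y'=Y\cap N^-(u)$ has weight at least $\eta/10$. By the first paragraph $Y'$ is sparse, and we make it a part. □

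**Lemma 3.5** (Several common particles)**.** *Let $A$ be a set of $j\ge2$ particles, and let $Y\subseteq R$ satisfy $A\subseteq T(u)$ for all $u\in Y$. If $w(Y)\ge q^{-19j}$, then $Y$ is sparse.*

*Proof.* Put $y=w(Y)$ and suppose that $Q(Y)>\eta y^2$. Sample $u_1,\dots,u_j,v_1,\dots,v_j$ independently from $Y$, with probabilities proportional to $w$. By Jensen's inequality, all of $v_1,\dots,v_j$ are negative neighbours of $u_1$ with probability at least $\eta^j$. By a second application, all $j^2$ pairs $u_av_b$ are negative edges with probability at least $\eta^{j^2}$. Fix a value $u$ of $u_1$ for which the conditional probability is at least $\eta^{j^2}$.

The corresponding tuples $B=(v_1,\dots,v_j,u_2,\dots,u_j)$ all occur in $\zeta_j(X+u-A,u)$. Removing $A$ multiplies the weight of each of their $2j-1$ entries by $\beta^{-j}$. The product of $\varphi$ over all pairs among $u$ and the entries of $B$ is at least $q^{-j^2}\beta^{j(j-1)}$. Hence
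$$\zeta_j(X+u-A,u)\ge\eta^{j^2}y^{2j-1}\,\beta^{-j(2j-1)}\,q^{-j^2}\beta^{j(j-1)}\ge q^{-44j^2}\beta^{-j^2}=q^{156j^2}.$$
Since $j\ge2$, we also have $\theta_j\le q^{4j^2}\beta^{-3j^2/4}=q^{154j^2}$. This contradicts (d). □

**Lemma 3.6** (Cluster lemma)**.** *If $X$ is rich, there is a set $C\subseteq R$ with $e^-(C)=0$ and $|C|\ge en/d^2$ such that at most $|C|$ particles lie in $N^+(C)$.*

*Proof.* Set $M=q^7$, $\kappa=q^{-6}$ and $\nu=q^{-4}$. We construct a family of *units*. A unit consists of a set $P\subseteq R$ and a set $A(P)$ of particles, its *core*, with $A(P)\subseteq T(u)$ for all $u\in P$. Different units may have the same vertex set. We put $p(P)=w(P)/M$. A unit is never altered after its creation.

*Initial units.* For each particle $x$, make every sparse part from Lemma 3.4 a unit with core $\{x\}$. Let $R'$ be the set of regular vertices that lie in none of the remainders. Since $X$ is rich,
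$$w(R')\ge W-|X|/10\ge W/2 .$$
Initially, each $u\in R'$ *uses* all the units that contain it. The cores of the units used by $u$ partition $T(u)$, and this will remain true.

*Merging.* Suppose that there are distinct units $P_1,\dots,P_i$, with $i\ge2$, whose set $P$ of common users satisfies
$$w(P)>M\kappa^{i-1}\prod_{t=1}^ip(P_t).\tag{9}$$
Create a unit with vertex set $P$ and core $A(P_1)\cup\dots\cup A(P_i)$; this union is disjoint. The vertices of $P$ now use the new unit in place of $P_1,\dots,P_i$. Repeat as long as possible.

Each merge reduces the number of units used by every vertex involved, so the process ends. Also, a regular vertex lies in at most $D$ initial units and at most $D$ merged units. Thus
$$\sum_Pw(P)\le2qW.\tag{10}$$

An initial unit has $\kappa p(P)\ge\kappa\eta/(10M)\ge q^{-19}$, and (9) says that $\kappa p(P)>\prod_t\kappa p(P_t)$. By induction, every unit satisfies
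$$1\ge w(P)\ge p(P)\ge\kappa p(P)\ge q^{-19|A(P)|}.\tag{11}$$
In particular, every merged unit is sparse by Lemma 3.5. So all units are sparse.

*Sampling.* Activate each unit $P$ independently with probability $p(P)$, and let $T$ be the union of the cores of the active units. If all units used by $u\in R'$ are active, put $u$ into a set $C_0$, independently of the other vertices, with probability
$$\nu\,w(u)\Big/\prod_{P\text{ used by }u}p(P).$$
By (11), this number is at most $\lambda q^{19D}\le1$. Every particle in $N^+(C_0)$ belongs to $T$. Taking expectations over this sampling and using (10), we get
$$\mathbb E|C_0|=\nu\,w(R')\ge\frac{\nu W}2,\qquad \mathbb E|T|\le q\sum_Pp(P)\le\frac{2q^2W}M=\frac{2\nu W}q .$$

Two distinct vertices $u,v\in R'$ both belong to $C_0$ with probability $\nu^2w(u)w(v)/\prod p(P)$, where the product is over the units they both use. We sum this over negative pairs according to the number of such units.

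- Pairs with no common unit contribute at most $\nu^2q^3W$, by (b).
- Pairs with exactly one common unit contribute at most $\nu^2\sum_PQ(P)/p(P)\le\nu^2\eta M\sum_Pw(P)\le2\nu^2q^3W$.
- For pairs with exactly $i\ge2$ common units, choose $u$ and then $i$ of its units, the latter in at most $q^i$ ways. The vertex $v$ is a common user of these units, and (9) now fails for them. Such pairs contribute at most $\nu^2W\sum_{i\ge2}q^iM\kappa^{i-1}\le2\nu^2q^3W$.

Thus $\mathbb E\,e^-(C_0)\le5\nu W/q$, and some outcome satisfies
$$|C_0|-e^-(C_0)-|T|\ge\nu W/4 .$$
Delete one end of each negative edge of $C_0$ to obtain $C$. Then $|C|\ge|T|$, and $|C|\ge\nu W/4\ge n/(32q^4d)\ge en/d^2$. □

### 3.4. Proof of Theorem 3.1

We first show that (3) is impossible. Assume it, and choose for each rich $X$ a set $C(X)$ as in Lemma 3.6. Fix a set $C$ that arises in this way, and let $m=|C|\ge1$.

The set $C$ avoids $I\cup N^+(I)$ and induces no negative edge. So $I'=I\cup C$ is clusterable, with $C$ as a new cluster. By (a), $e^-(I')\le e^-(I)+Dm$. The maximality of (2) now gives
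$$Z_{I'}\le d^{-6m}q^{Dm}Z_I.\tag{12}$$

Suppose that $C(X)=C$, and obtain $X'$ from $X$ by deleting the particles in $N^+(C)$. There are at most $m$ of these. By (a), no particle lies in $C$, and there are at most $Dm$ adjacent pairs formed by a vertex of $C$ and a particle. Hence $\pi_I(X')\le q^{Dm}\pi_{I'}(X')$.

Conversely, $X$ is obtained from $X'$ by inserting at most $m$ particles from a set of at most $dm$ vertices. The configurations $X$ that lead to a given $X'$ therefore have total weight at most
$$\pi_I(X')\sum_{i\le m}\frac{(dm)^i}{i!}\le(ed)^m\,\pi_I(X').$$
Summing over $X'$ and using (12), we obtain
$$\mathbb P\big(X\text{ is rich and }C(X)=C\big)\le\big(ed\cdot q^{2D}d^{-6}\big)^m\le(e/d^4)^m .$$
Since $m\ge en/d^2$, there are at most $(en/m)^m\le d^{2m}$ sets of size $m$. Thus
$$\mathbb P(X\text{ is rich})\le\sum_{m\ge1}(e/d^2)^m<1/d,$$
contrary to (8). We conclude that $\mu<n/d$.

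It remains to compare $Z_I$ with $Z_\emptyset$. By Jensen's inequality,
$$Z_I(\lambda d)^{-\mu}\le\sum_X\pi_I(X)(\lambda d)^{-|X|}\le e^{n/d}.$$
As $\lambda d=q^{D/2}$, this gives $\ln Z_I\le(n/d)\,D\ln q$.

Next put $\rho=D/(400d)$. Let $Y$ be a sequence of independent uniform vertices whose length is Poisson with mean $\rho n$. Then
$$Z_\emptyset=e^{\rho n}\,\mathbb E\Big[(\lambda/\rho)^{|Y|}\prod_{i<j}\varphi(y_i,y_j)\Big].$$
The expected number of adjacent pairs in $Y$ is $\rho^2|E|\le\rho^2nd/2$, and each contributes a factor of at least $q^{-200}$. Jensen's inequality yields
$$\ln Z_\emptyset\ge\rho n\Big(\frac D2\ln q-\ln\frac D{400}-\frac D4\ln q\Big)\ge\frac nd\cdot\frac{D^2\ln q}{2000}.$$

Finally, comparing the values of (2) at $I$ and at $\emptyset$ gives
$$6|I|\ln d-e^-(I)\ln q\ \ge\ \ln Z_\emptyset-\ln Z_I\ \ge\ \frac nd\cdot\frac{D^2\ln q}{4000}.$$
Since $\ln d\le25D\ln q$, the theorem follows. □

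## 4. Any number of clusters, and the cycle relaxation

*Proof of Theorem 1.2.* On any bounded range of $d$, the theorem follows from $1/(d+1)\le f(d,k)\le1$ by adjusting the constants. So let $d$ be large. The upper bound follows from (1) and Theorem 2.1, since $v(G,k)\le v(G,\infty)$.

For the lower bound, suppose first that $G$ has maximum degree at most $d$. The set $I$ of Theorem 3.1 satisfies
$$|I|\ge\frac{nD}{6\cdot10^5\,d},\qquad e^-(I)\le150D|I|.$$
As $D=\Theta(h(d))$, this settles $k=\infty$.

For finite $k$, give each cluster of $I$ one of $k$ colours, uniformly and independently. For some outcome, at most $e^-(I)/k$ negative edges are monochromatic. These edges form a graph on $I$ of average degree at most $300D/k$. By Turán's theorem, that graph has a stable set of size at least
$$\frac{|I|}{1+300D/k}\ge\frac{n\min\{k,D\}}{2\cdot10^8\,d}.$$
This set is $k$-balanced, with the colour classes as clusters.

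If $G$ only has average degree at most $d$, then at least half of its vertices have degree at most $2d$. Apply the above, with $2d$ in place of $d$, to the subgraph they induce. □

One family of cuts in [9] is derived from bad cycles. Written in vertex variables, the basic inequality (16) of that paper gives the relaxation
$$\mathrm{LP}(G)=\max\Big\{\sum_{u\in V}y_u:\ y\in[0,1]^V,\ \sum_{u\in K}y_u\le|K|-1\text{ for every bad cycle }K\Big\}.$$
By Davis's theorem, its integer solutions are the incidence vectors of the clusterable sets.

**Corollary 4.1** (Integrality gap)**.** *The supremum of $\mathrm{LP}(G)/v(G,\infty)$ over signed graphs of average degree at most $d$ is $\Theta(d\ln\ln d/\ln d)$ as $d\to\infty$.*

*Proof.* The upper bound follows from $\mathrm{LP}(G)\le n$ and Theorem 1.2. For the lower bound, take the graphs of Theorem 2.1. All their bad cycles are longer than $g$, so the constant vector $y_u=1-1/g$ is feasible. □

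## 5. Conclusion

For signed graphs without parallel edges and of average degree at most $d$, the guarantee $n/(d+1)$ supplied by $\alpha(G^-)$ can be improved by a factor of order $\min\{k,\ln d/\ln\ln d\}$, and by no more. Negative cliques are the obstruction for small $k$. For large $k$, the obstruction comes from positive and negative cliques together, and it persists when all short bad cycles are excluded.

Two questions remain. The constant in our lower bound is very small, and we do not know whether $d\,f(d,\infty)/h(d)$ converges; its upper limit is at most 4. Also, the proof of Theorem 3.1 only establishes existence. A polynomial-time algorithm attaining the same order would supply exact methods with a primal bound of worst-case optimal order.
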